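# Uniform risk improvement by localisation in regression with Bregman divergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Naito and Penev showed that localising a parametric regression fit, with a smooth kernel and a large bandwidth $h$, lowers its Bregman risk by a term of order $h^{-2}$. This term can vanish for a misspecified model, and their result then leaves the sign of the risk difference open. We give a finite sample expansion of the risk difference for kernels that behave like $1-\kappa\|x\|^\alpha$ at the origin. We assume a compactly supported design, a smooth loss with a moment bound, and a well separated, nondegenerate best fit. For $\alpha<2$ the leading term is positive under every misspecification, and the remainder is controlled relative to it. There is then one threshold, depending only on the kernel and the regularity constants, above which every fixed bandwidth improves every misspecified model once the sample is large enough. Already for least squares, such a threshold fails to exist for $\alpha>2$ and for the Gaussian kernel. For the Gaussian kernel and a sufficiently smooth loss, we also find the leading term of the limiting risk difference at every order of degeneracy. It is always positive with one or two covariates, and it can be negative with three or more.

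**MSC2020 subject classifications:** Primary 62J02, 62J12; secondary 62G08.

**Keywords and phrases:** Bregman divergence, energy distance, kernel, localisation, misspecification, risk.

## 1. Introduction

This paper asks when a kernel weighted parametric regression fit is better than the unweighted fit. Local likelihood was introduced for regression in [17] and developed for densities in [2], [5] and [8]. Eguchi and Copas [3] showed that, close to a parametric family, a large bandwidth can give a smaller risk than maximum likelihood. Regression with exponential family responses was treated in [4], and density estimation with Bregman divergences in [12] and [6]. See also [15] for a geometric treatment and [11] for forecasting.

The closest work is that of Naito and Penev [10]. Let $K(x)=1-\kappa_2\|x\|^2+\cdots$ be smooth, and let $n,h\to\infty$ with $h^2=O(\sqrt n)$. Their Theorem 5 states that the risk of the global estimator exceeds that of the local one by

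$$\frac{2\kappa_2}{h^2}\sum_{j=1}^d\eta_j^T\Psi^{-1}\eta_j+o(h^{-2}), \tag{1.1}$$

plus the expected divergence between the two fits, which is itself $o(h^{-2})$. Here $\Psi$ is the Hessian of the expected loss, and $\eta_j$ is the covariance of the $j$th covariate with the score. Their Theorem 7 gives (1.1) as a lower bound for a robust loss.

The vectors $\eta_j$ detect only finitely many directions of misspecification. They vanish, for instance, when a line is fitted by least squares to an odd function on a symmetric design, as in Section 5.2.1 of [10]. In such cases (1.1) does not say which estimator is better. Nor does it say how large $h$ must be.

We settle both points under the regularity conditions of Section 3.1.

- Theorem 1 replaces (1.1) by a finite sample expansion for kernels $1-\kappa\|x\|^\alpha+\cdots$, with any $\alpha>0$. It holds for all $n$ and all $h\ge h_0$, and it includes the cost of estimation.
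- Theorem 2 shows that for $\alpha<2$, as for the Laplace and triangular kernels, the bandwidth threshold for improvement does not depend on the form or the size of the misspecification. The sample size needed is explicit up to a constant.
- Theorems 3 and 4 show that Theorem 2 fails for $\alpha>2$ and for the Gaussian kernel. With the Gaussian kernel, even the weaker claim that each fixed misspecified model is improved at large $h$ holds only for $d\le2$.

For $\alpha<2$ the gain is an energy of the conditional score. The positivity of such energies is classical [13]. It underlies distance covariance [16] and the martingale difference divergence [14], and we borrow it from there. Positivity alone gives no uniformity, because an oscillating residual can have an energy far smaller than the remainder of a pointwise expansion. Our main step is to solve the local estimating equations, for all evaluation points at once, in the Sobolev space dual to the energy. This space is closed under multiplication.

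Section 2 fixes notation. Section 3 presents the expansion and the uniform improvement, and Section 4 treats kernels without a cusp. Section 5 contains a discussion. All proofs are in Section 6.

## 2. Setup and estimators

### 2.1. Setup

Let $Z_i=(Y_i,X_i)$, $i=1,\dots,n$, be independent with distribution $F$, where $X_i$ lies in a compact set $\mathbb D\subset\mathbb R^d$. Write $z=(y,x)$, $\tilde x=(1,x^T)^T$ and $\mu(x)=E[Y\mid X=x]$, and let $F_n$ be the empirical distribution. The model is $m(x,\theta)=G^{-1}(\theta^T\tilde x)$, with $\theta$ in a compact set $\Theta\subset\mathbb R^{d+1}$.

Let $U$ be strictly convex, with derivative $u$ and convex conjugate $U^*$. The two losses studied in [10] are

$$\rho(z,\theta)=U^*(u(m(x,\theta)))-y\,u(m(x,\theta)), \tag{2.1}$$

$$\rho(z,\theta)=U(y-m(x,\theta)). \tag{2.2}$$

The expectation of (2.1) is, up to a constant, the functional Bregman divergence between $\mu$ and $m(\cdot,\theta)$. The loss (2.2) is the robust version. Theorems 1–3 hold for any loss satisfying the assumptions below. Put $\psi=\partial\rho/\partial\theta$ and $\dot\psi=\partial\psi/\partial\theta^T$.

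### 2.2. Estimators and risk

The global and local estimators are measurable choices of

$$\hat\theta\in\arg\min_{\theta\in\Theta}\int\rho(z,\theta)\,dF_n,\qquad 
\hat\theta(t)\in\arg\min_{\theta\in\Theta}\int K\Big(\frac{x-t}{h}\Big)\rho(z,\theta)\,dF_n .$$

They give the fits $\hat\mu_G(x)=m(x,\hat\theta)$ and $\hat\mu_L(x)=m(x,\hat\theta(x))$. The realised gain from localisation and the risk difference are

$$\Delta_n(h)=\int\{\rho(z,\hat\theta)-\rho(z,\hat\theta(x))\}\,dF(z),\qquad \mathfrak R_n(h)=E\,\Delta_n(h).$$

For (2.1) and (2.2), $\mathfrak R_n(h)$ is the quantity $\mathfrak R(\hat\mu_G,\hat\mu_L)$ of equations (3.2) and (4.9) in [10].

## 3. Theory for the risk

### 3.1. Assumptions

**(B0)** $K$ is symmetric and $K(0)=1$. For some $\alpha,\kappa>0$ and $0<\tau\le\alpha$, the function $R(x)=K(x)-1+\kappa\|x\|^\alpha$ is $C^{d+2}$ on a punctured neighbourhood of $0$, and $\partial^\beta R(x)=O(\|x\|^{\alpha+\tau-|\beta|})$ as $x\to0$, for $|\beta|\le d+2$.

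Fix $\gamma,B>0$ and $r\ge1$. Let $\mathscr P$ be the class of distributions $F$ satisfying the next two conditions.

**(B1)** There is a $\theta_*$ such that $\Theta$ contains the closed ball $\mathbb B$ of radius $\gamma$ about $\theta_*$, and
$$L(\theta):=\int\{\rho(z,\theta)-\rho(z,\theta_*)\}\,dF\ge\frac\gamma2\|\theta-\theta_*\|^2\qquad(\theta\in\Theta).$$

**(B2)** There is a function $M$ with $\int M^{2r}dF\le B$ such that $\rho(z,\cdot)$ is $M(z)$-Lipschitz on $\Theta$ and is $C^{d+4}$ on $\mathbb B$. Its partial derivatives of orders $1,\dots,d+4$ are bounded on $\mathbb B$ by $M(z)$.

**Remark 1.**

(a) Condition (B0) holds with $\alpha=1$ for $e^{-\|x\|}$ and $(1-\|x\|)_+$, with $\alpha=3$ for the tricube kernel, and with exponent $\alpha$ for $\exp(-\|x\|^\alpha)$. A smooth kernel satisfying (A0) of [10] has $\alpha=\tau=2$.

(b) Under (B2), condition (B1) holds for some $\gamma$ whenever the minimiser over $\Theta$ is unique and interior and has a positive definite Hessian. This corresponds to (A3) and the first part of (A7) in [10].

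(c) Condition (B2) quantifies the smoothness in (A2) of [10]. If $U$ and $G^{-1}$ are smooth on the relevant compact ranges, then (2.1) admits $M=C(1+|y|)$. Thus $EY^2<\infty$ gives $r=1$.

(d) The bandwidth condition (A1) and the high level condition (A6) of [10] are not used.

### 3.2. Expansion of the risk difference

Define one vector measure and two matrix measures on $\mathbb D$, with all integrands evaluated at $(Z,\theta_*)$:

$$\nu(dx)=E[\psi\,1(X\in dx)],\quad \Lambda(dx)=E[\dot\psi\,1(X\in dx)],\quad \Gamma(dx)=E[\psi\psi^T1(X\in dx)].$$

Put $\Psi=\Lambda(\mathbb D)$ and $J=\Gamma(\mathbb D)$. By (B1), $\nu(\mathbb D)=0$ and $\Psi\succeq\gamma I$.

We call the model *misspecified* if $\nu\ne0$. For the loss (2.1),

$$\nu(dx)=-\{\mu(x)-m(x,\theta_*)\}\frac{u'(m(x,\theta_*))}{G'(m(x,\theta_*))}\,\tilde x\,P(X\in dx).$$

So, when $u'/G'$ does not vanish, $\nu\neq0$ means exactly that no member of the model equals $\mu$ almost surely.

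The two coefficients of the expansion are

$$\mathcal E_\alpha=-\iint\|x-t\|^\alpha\,\nu(dt)^T\Psi^{-1}\nu(dx),$$

$$\mathcal V_\alpha=\iint\|x-t\|^\alpha\operatorname{tr}\big[\Psi^{-1}\Lambda(dt)\Psi^{-1}\{\Lambda(dx)\Psi^{-1}J-\Gamma(dx)\}\big].$$

For $\alpha<2$ we have $\mathcal E_\alpha>0$ if and only if $\nu\ne0$; see Lemma 2. Throughout, $a=\alpha$ if $\alpha<2$, and $a=1$ if $\alpha\ge2$.

**Theorem 1.** *Assume (B0). There are constants $h_0$ and $C$, depending only on $K,\mathbb D,\Theta,\gamma,B$ and $r$, such that for all $F\in\mathscr P$, $n\ge1$ and $h\ge h_0$,*

$$\Big|\mathfrak R_n(h)-\frac{\kappa}{h^\alpha}\Big(\mathcal E_\alpha-\frac{\mathcal V_\alpha}{n}\Big)\Big|
\le\frac{C}{h^\alpha}\Big(\frac1{h^\tau}+\frac1{\sqrt n}\Big)\Big(\mathcal E_a+\frac1n\Big)+\frac{C}{n^r}. \tag{3.1}$$

**Remark 2.** Let $\alpha=\tau=2$ and $\eta_j=\int x_j\,\nu(dx)$. Since $\nu(\mathbb D)=0$, we have $\mathcal E_2=2\sum_j\eta_j^T\Psi^{-1}\eta_j$. If $h^2=O(\sqrt n)$, then (3.1) gives (1.1) with remainder $O(h^{-4})$, already for $r=1$. For a smooth $U$, the expected divergence between the two fits is also $O(h^{-4})$, by Lemma 4 and (6.2). This recovers Theorem 5 of [10] under (B1) and (B2).

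### 3.3. Uniform improvement

When $\alpha<2$, the same energy appears on both sides of (3.1). This gives our main conclusion.

**Theorem 2.** *Assume (B0) with $\alpha<2$. There are constants $h_1$ and $C_1$, depending only on $K,\mathbb D,\Theta,\gamma,B$ and $r$, such that the following hold for every $F\in\mathscr P$ with $\nu\ne0$.*

*(i) If $h\ge h_1$ and $n\mathcal E_\alpha\ge C_1(1+h^\alpha n^{1-r})$, then*

$$\frac12\,\frac{\kappa\mathcal E_\alpha}{h^\alpha}\le\mathfrak R_n(h)\le\frac32\,\frac{\kappa\mathcal E_\alpha}{h^\alpha}. \tag{3.2}$$

*(ii) With probability at least $1-C_1(n\mathcal E_\alpha)^{-r}$, the bounds (3.2) hold for $\Delta_n(h)$ simultaneously for all $h\ge h_1$.*

A fixed bandwidth is allowed, so the gain does not tend to zero with $n$. Part (ii) covers any data-driven bandwidth that is at least $h_1$.

**Remark 3.** Let $\alpha<2$ and $r>1$. Suppose that $n,h\to\infty$ with $h^\alpha=o(n^{r-1})$, and that $F$ varies in $\mathscr P$ with $n\mathcal E_\alpha$ bounded. Then (3.1) gives
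$$nh^\alpha\mathfrak R_n(h)/\kappa=n\mathcal E_\alpha-\mathcal V_\alpha+o(1).$$
So $\mathcal V_\alpha$ is the exact break-even value of $n\mathcal E_\alpha$. It is zero under the information identity $\Gamma=c\Lambda$, but it can be positive.

To see this, take least squares with $\alpha=1$, $X$ uniform on $[-1,1]$, a linear mean, and normal errors of variance $\sigma^2(x)$. Then $\mathcal V_1=E[\sigma^2(X)v(X)]$, where $v(x)$ is a quadratic minus $\frac12\int_{-1}^1|x-t|(1+3xt)^2dt$. On $[-1,1]$ this is a polynomial of degree six. It has mean zero, since constant variance gives $\mathcal V_1=0$. Hence $\mathcal V_1>0$ for some $\sigma^2$. Adding a small multiple of $n^{-1/2}x^2$ to the mean shows that a lower bound on $n\mathcal E_\alpha$ cannot be omitted from Theorem 2.

### 3.4. Remark on robustness

Take (2.2) with the pseudo-Huber loss and a smooth $G^{-1}$. All derivatives of $U$ of positive order are bounded, so (B2) holds with a constant $M$, for every $r$ and without moment conditions on $Y$. Here $\nu=0$ means that $E[u(Y-m(X,\theta_*))\mid X]=0$ almost surely. Under (B1), Theorem 1 turns the inequality in Theorem 7 of [10] into an equality, and Theorem 2 applies as well.

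## 4. Kernels without a cusp

For $h\ge h_0$, the population version of the local criterion has a unique minimiser $\theta_h(t)$. Lemma 3 shows that

$$\mathfrak R_\infty(h):=\lim_{n\to\infty}\mathfrak R_n(h)=\int\{\rho(z,\theta_*)-\rho(z,\theta_h(x))\}\,dF. \tag{4.1}$$

### 4.1. The Gaussian kernel

The *order* of a nonzero measure $\nu$ on $\mathbb D$ is the least $k$ such that $\nu_\beta=\int x^\beta\nu(dx)\ne0$ for some multi-index with $|\beta|=k$. It is finite by the Weierstrass theorem. The leading term of (1.1) is nonzero only for $k=1$. Put

$$S_k=\sum_{|\beta|=k}\frac{\nu_\beta^T\Psi^{-1}\nu_\beta}{\beta!},\qquad 
T_k=\frac{\bar\nu^T\Psi^{-1}\bar\nu}{2^{k+1}\{(k/2)!\}^2},\qquad \bar\nu=\int\|x\|^k\nu(dx),$$

where $T_k$ is replaced by $0$ for odd $k$.

**Theorem 3.** *Let $K(x)=e^{-\|x\|^2/2}$. Let $F\in\mathscr P$ have $\nu\ne0$ of order $k$, and suppose that the differentiability and the bounds in (B2) also hold up to order $k+3$. Then, as $h\to\infty$,*

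$$\mathfrak R_\infty(h)=(S_k-T_k)h^{-2k}+o(h^{-2k}). \tag{4.2}$$

*If $d\le2$, then $T_k\le S_k/2$, so $\mathfrak R_\infty(h)>0$ beyond a threshold depending on $F$.*

### 4.2. When localisation increases the risk

**Theorem 4.** *Consider least squares, $\rho=(y-\theta^T\tilde x)^2/2$, with $\Theta$ a closed ball about $0$. Let $X$ have any fixed density $q$ on $\mathbb D$, and let $Y-\mu(X)$ be standard normal and independent of $X$.*

*(i) Let $K$ satisfy (B0) with $\alpha>2$, and let $q$ be continuous and positive on some open ball. There is a continuous $\mu$ with $\mathfrak R_\infty(h)<0$ for all large $h$.*

*(ii) Let $K$ be Gaussian and $d\ge3$. There is a polynomial $\mu$ with $\mathfrak R_\infty(h)<0$ for all large $h$. It can be taken cubic if $d\ge11$, $EX=0$ and $EXX^T=I$.*

*(iii) Let $K$ be Gaussian and $d\ge1$. For each large $h$ there is a polynomial $\mu_h$ of degree at most six with $\mathfrak R_\infty(h)<0$.*

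*In each part, all the distributions used have $\nu\ne0$ and belong to one class $\mathscr P$.*

Theorems 2 and 4 together give a sharp criterion for the kernels $\exp(-\|x\|^\alpha)$. Every class $\mathscr P$ has a threshold above which $\mathfrak R_\infty(h)>0$ for all its misspecified members if and only if $\alpha<2$.

There is no conflict with (1.1). Its kernel condition fails in (i), and all $\eta_j$ vanish in (ii) and (iii).

## 5. Discussion

In [10] the improvement is secured through the choice of $U$ and $G$, which makes $\Psi$ positive definite. Our results show that the behaviour of $K$ at the origin matters as well. A cusp makes the leading term sensitive to every departure from the model, and strong enough to dominate the remainder uniformly. With a Gaussian kernel, the extra term $T_k$ can outweigh the gain. It comes from a shift of the parameter that is common to all evaluation points.

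We have not optimised $h_1$, and we make no claim for smaller bandwidths or unbounded designs. We have also not determined which kernels with $\alpha=2$, if any, have the uniform property of Theorem 2.

## 6. Proofs

### 6.1. Preliminary results

In Sections 6.1–6.3 and 6.6, the constants $C,c>0$ and those implicit in $O(\cdot)$ depend only on $K,\mathbb D,\Theta,\gamma,B,r$. The threshold $h_0$ is increased when necessary. Put $\lambda=\kappa h^{-\alpha}$ and $s=(d+a)/2$, so that $d/2<s<d+1$.

Let $\mathcal F$ denote the Fourier transform. For functions $f$ on $\mathbb R^d$ and finite measures $\sigma$ on $\mathbb D$, possibly vector or matrix valued, put

$$\|f\|_l^2=\int\|\mathcal Ff\|^2(1+\|\omega\|^2)^l\,d\omega,\qquad \|\sigma\|_*^2=\int\|\mathcal F\sigma\|^2(1+\|\omega\|^2)^{-s}d\omega .$$

Let $H^s$ be the Sobolev space with norm $\|\cdot\|_s$. Since $s>d/2$, the Cauchy–Schwarz inequality gives

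$$\|f\|_\infty\le(2\pi)^{-d}\!\int\|\mathcal Ff\|\le c_s\|f\|_s,\qquad \Big|\int f^Td\sigma\Big|\le C\|f\|_s\|\sigma\|_*. \tag{6.1}$$

Also $\|\sigma(\mathbb D)\|\le C\|\sigma\|_*$, and $\|\sigma\|_*$ is at most a constant times the total variation of $\sigma$.

The first lemma is a standard Moser type estimate. In Section 6.6 we recall its proof by Meyer's telescoping method [9], [1, Chapter 2], in order to count derivatives.

**Lemma 1.** *Let $f\in H^s$ be real vector valued with $\|f\|_s\le1$. Let $\phi$ be $C^{d+2}$ on the ball of radius $c_s\|f\|_s$ about $0$, with derivatives of orders $1,\dots,d+2$ bounded by $b$. Then $\|\phi\circ f-\phi(0)\|_s\le Cb\|f\|_s$. Moreover, $\|fg\|_s\le C\|f\|_s\|g\|_s$ for all scalar $f,g\in H^s$.*

Fix a smooth, symmetric, compactly supported $\chi$ equal to $1$ on $\mathbb D-\mathbb D$. Define
$$w(x)=\chi(x)\|x\|^\alpha,\qquad w_h(x)=\chi(x)\{1-K(x/h)\}/\lambda .$$

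**Lemma 2.** *For $h\ge h_0$ and every finite measure $\sigma$ on $\mathbb D$,*
$$\|w*\sigma\|_s\le C\|\sigma\|_*,\qquad \|(w_h-w)*\sigma\|_s\le Ch^{-\tau}\|\sigma\|_* .$$
*In particular $\|w_h(\cdot-x)\|_s\le C$. Furthermore, $c\|\nu\|_*^2\le\mathcal E_a\le C\|\nu\|_*^2$.*

Write $\nu_\theta(dx)=E[\psi(Z,\theta)1(X\in dx)]$. Let $\hat\nu_\theta$, $\hat\Lambda$ and $L_n$ be the versions of $\nu_\theta$, $\Lambda$ and $L$ with $F_n$ in place of $F$. For a finite set $\Theta_0\subset\Theta$, chosen in the proof of Lemma 3, put

$$W=\Big|\int M\,d(F_n-F)\Big|+\max_{\Theta_0}|L_n-L|+\|\hat\nu_{\theta_*}-\nu\|_*+\|\hat\Lambda-\Lambda\|_* .$$

For i.i.d. centred $\xi_i$ in a separable Hilbert space and $r\ge1$, we have $E\|n^{-1}\sum\xi_i\|^{2r}\le C_rn^{-r}E\|\xi_1\|^{2r}$. This is the Marcinkiewicz–Zygmund inequality, a consequence of symmetrisation and the Khintchine–Kahane inequality [7, Chapters 4 and 6]. With (B2) it gives

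$$EW^{2r}\le Cn^{-r}. \tag{6.2}$$

**Lemma 3.** *There are constants $\gamma_1\in(0,\gamma)$ and $\epsilon_0\in(0,1)$ such that the following holds on $\{W\le\epsilon_0\}$, for $h\ge h_0$ and $t\in\mathbb D$. The global and local criteria have Hessians $\succeq\gamma I/2$ on $\{\|\theta-\theta_*\|\le\gamma_1\}$. Each has a unique minimiser over $\Theta$, which lies within $\gamma_1/2$ of $\theta_*$ and is the only stationary point in that ball. The same is true of the population criteria, and (4.1) holds.*

Put $\hat\nu=\hat\nu_{\hat\theta}$ and $\widehat\Psi=\int\dot\psi(z,\hat\theta)\,dF_n$.

**Lemma 4.** *On $\{W\le\epsilon_0\}$, for $h\ge h_0$, there is a $\delta\in H^s$ with $\delta(t)=\hat\theta(t)-\hat\theta$ for $t\in\mathbb D$, and*

$$\|\delta\|_s\le C\lambda\|\hat\nu\|_*\le C\lambda,\qquad \|\delta-\lambda\widehat\Psi^{-1}w*\hat\nu\|_s\le C\lambda h^{-\tau}\|\hat\nu\|_* .$$

### 6.2. Proof of Theorem 1

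Put $N=\|\nu\|_*$, so that $N\le C$, and define

$$Q(\sigma,\sigma')=-\iint\|x-t\|^\alpha\sigma(dt)^T\Psi^{-1}\sigma'(dx)=-\int(\Psi^{-1}w*\sigma')^Td\sigma .$$

By (6.1) and Lemma 2, $|Q(\sigma,\sigma')|\le C\|\sigma\|_*\|\sigma'\|_*$. Let

$$\xi=-\Psi^{-1}\hat\nu_{\theta_*}(\mathbb D),\qquad \pi_n=\Lambda\xi,\qquad \pi_n'=\hat\nu_{\theta_*}-\nu+\Lambda\xi .$$

Both $\pi_n$ and $\pi_n'$ are centred sample means, and $\|\pi_n\|_*+\|\pi_n'\|_*\le CW$.

*Step 1: the realised gain.* Work on $\{W\le\epsilon_0\}$, where $\int M\,dF_n\le C$. The gradient of $L_n$ at $\theta_*$ is $\hat\nu_{\theta_*}(\mathbb D)=O(W)$, so Lemma 3 gives $\hat\theta-\theta_*=O(W)$. Expanding the equation $\hat\nu_{\hat\theta}(\mathbb D)=0$ then gives $\hat\theta-\theta_*=\xi+O(W^2)$.

Taylor's formula, (B2) and $\|\hat\Lambda-\Lambda\|_*\le W$ now yield

$$\|\nu_{\hat\theta}-\nu-\pi_n\|_*+\|\hat\nu-\nu-\pi_n'\|_*\le CW^2,\qquad \|\widehat\Psi^{-1}-\Psi^{-1}\|\le CW. \tag{6.3}$$

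In particular, $\|\nu_{\hat\theta}\|_*$ and $\|\hat\nu\|_*$ are $O(N+W)$. Expanding the loss about $\hat\theta$, we get

$$\Delta_n(h)=-\int\delta^Td\nu_{\hat\theta}+O(\|\delta\|_\infty^2).$$

Insert Lemma 4 and (6.3), and use (6.1) and $\lambda\le Ch^{-\tau}$. The result is

$$\big|\Delta_n(h)-\lambda Q(\nu+\pi_n,\nu+\pi_n')\big|\le C\lambda(h^{-\tau}+W)(N+W)^2 . \tag{6.4}$$

This holds on $\{W\le\epsilon_0\}$ simultaneously for all $h\ge h_0$.

*Step 2: the mean of the main term.* The terms linear in $\pi_n$ or $\pi_n'$ have mean zero. By independence,
$$EQ(\nu+\pi_n,\nu+\pi_n')=\mathcal E_\alpha+n^{-1}EQ(\pi_1,\pi_1').$$
With $\psi=\psi(Z_1,\theta_*)$,
$$\pi_1(dt)=-\Lambda(dt)\Psi^{-1}\psi,\qquad \pi_1'(dx)=\psi\,1(X_1\in dx)-\nu(dx)-\Lambda(dx)\Psi^{-1}\psi .$$
The term $\nu(dx)$ contributes nothing, since $E\psi=0$. Therefore

$$EQ(\pi_1,\pi_1')=\iint\|x-t\|^\alpha\operatorname{tr}\big[\Psi^{-1}\Lambda(dt)\Psi^{-1}\{\Gamma(dx)-\Lambda(dx)\Psi^{-1}J\}\big]=-\mathcal V_\alpha .$$

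*Step 3: the remainders.* By (6.2), $EW^2\le C/n$. Also $E[W^31(W\le\epsilon_0)]\le C(n^{-3/2}+n^{-r})$: use $W^3\le W^{2r}$ on this event if $r\le3/2$, and Jensen's inequality otherwise. The right side of (6.4), restricted to $\{W\le\epsilon_0\}$, therefore has expectation at most
$$C\lambda(h^{-\tau}+n^{-1/2})(N^2+n^{-1})+Cn^{-r}.$$

On $\{W>\epsilon_0\}$ the Lipschitz condition gives $|\Delta_n(h)|\le C$. The left side of (6.4) is then at most $C(1+W)^2\le CW^{2r}$, which contributes $O(n^{-r})$. Finally, $N^2\le C\mathcal E_a$ by Lemma 2. This proves (3.1). □

### 6.3. Proof of Theorem 2

(i) We have $\mathcal E_\alpha\le C$ and $|\mathcal V_\alpha|\le C$. The hypothesis gives
$$n^{-1}\le\mathcal E_\alpha/C_1\le C/C_1,\qquad n^{-r}\le h^{-\alpha}\mathcal E_\alpha/C_1 .$$
For $C_1\ge1$, (3.1) then implies
$$|\mathfrak R_n(h)/(\lambda\mathcal E_\alpha)-1|\le C(h_1^{-\tau}+C_1^{-1/2}).$$
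This is at most $1/2$ for large $h_1$ and $C_1$.

(ii) Let $\epsilon\in(0,1)$ be so small that $\epsilon N\le\epsilon_0$ throughout $\mathscr P$. On $\{W\le\epsilon N\}$, (6.4) and the bound on $Q$ give, for all $h\ge h_0$,
$$|\Delta_n(h)/\lambda-\mathcal E_\alpha|\le C(h^{-\tau}+\epsilon)N^2\le C(h^{-\tau}+\epsilon)\mathcal E_\alpha .$$
Fix $\epsilon$ and $h_1$ so that the last factor in front of $\mathcal E_\alpha$ is at most $1/2$. By (6.2) and Lemma 2, $P(W>\epsilon N)\le C(nN^2)^{-r}\le C(n\mathcal E_\alpha)^{-r}$. □

### 6.4. Proof of Theorem 3

Put $\varepsilon=h^{-2}$. Up to a factor free of $x$, the weight $K((x-t)/h)$ equals $e_{v,\varepsilon}(x)=\exp(v^Tx-\varepsilon\|x\|^2/2)$ at $v=\varepsilon t$. By the implicit function theorem, the equation
$$\int e_{v,\varepsilon}(x)\,\psi(z,\theta_*+\delta)\,dF=0$$
has a $C^{k+2}$ solution $\delta(v,\varepsilon)$ near the origin, with $\delta(0,0)=0$. By Lemma 3, $\theta_h(t)=\theta_*+\delta(\varepsilon t,\varepsilon)$ for large $h$. The equation can be rewritten as

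$$\delta=-A^{-1}\Phi_\nu,\qquad \Phi_\nu=\int e_{v,\varepsilon}\,d\nu,\qquad A=\int_0^1\!\!\int e_{v,\varepsilon}\,\dot\psi(z,\theta_*+\vartheta\delta)\,dF\,d\vartheta . \tag{6.5}$$

Here $A$ is $C^{k+1}$ and $A(0,0)=\Psi$.

Give the monomial $v^\beta\varepsilon^j$ the weight $|\beta|+2j$. Its coefficient in $\Phi_\nu$ is
$$\frac{(-1/2)^j}{\beta!\,j!}\int x^\beta\|x\|^{2j}\,\nu(dx), \tag{6.6}$$
which is zero if the weight is below $k$. Hence the Taylor polynomial of $\delta$ has no monomials of weight below $k$, and its monomials of weight $k$ are those of $-\Psi^{-1}\Phi_\nu$. Uniformly in $t\in\mathbb D$,

$$\delta(\varepsilon t,\varepsilon)=\sum_{|\beta|+j\le k\le|\beta|+2j}c_{\beta j}\,t^\beta\varepsilon^{|\beta|+j}+O(\varepsilon^{k+1}). \tag{6.7}$$

Integration against $\nu$ removes all terms with $|\beta|<k$. The remaining terms have $j=0$ and $c_{\beta0}=-\Psi^{-1}\nu_\beta/\beta!$. Thus
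$$-\int\delta^Td\nu=S_k\varepsilon^k+O(\varepsilon^{k+1}).$$

Every term of (6.7) has $|\beta|+j\ge(k+|\beta|)/2$. Hence $\delta=c_0\varepsilon^{k/2}+O(\varepsilon^{(k+1)/2})$, where $c_0=0$ for odd $k$, and $c_0=-(-1/2)^{k/2}\Psi^{-1}\bar\nu/(k/2)!$ for even $k$. Expanding (4.1), we obtain

$$\mathfrak R_\infty(h)=-\int\delta^Td\nu-\frac12\int\delta^T\Lambda(dx)\,\delta+O(\varepsilon^{3k/2})=\Big(S_k-\frac12c_0^T\Psi c_0\Big)\varepsilon^k+o(\varepsilon^k).$$

Since $c_0^T\Psi c_0/2=T_k$, this is (4.2).

Now let $k=2j$, and write $(b)_j=b(b+1)\cdots(b+j-1)$. We have $\bar\nu=\sum_{|\beta|=j}(j!/\beta!)\,\nu_{2\beta}$, so the Cauchy–Schwarz inequality gives

$$\bar\nu^T\Psi^{-1}\bar\nu\le S_k\,(j!)^2\sum_{|\beta|=j}\frac{(2\beta)!}{(\beta!)^2}=S_k\,4^jj!\,(d/2)_j .$$

The sum was evaluated as the coefficient of $y^j$ in $(1-4y)^{-d/2}$. Therefore $T_k\le S_k(d/2)_j/(2\,j!)$, which is at most $S_k/2$ for $d\le2$. □

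### 6.5. Proof of Theorem 4

Each $\mu$ below is orthogonal to the affine functions in $L^2(q)$. Hence $\theta_*=0$, $\Psi=E\tilde X\tilde X^T$, $L(\theta)=\theta^T\Psi\theta/2$ and $\nu(dx)=-\tilde x\mu(x)q(x)\,dx$. In each part the functions $\mu$ are uniformly bounded on $\mathbb D$, so (B1) and (B2) hold with common constants.

Since $X$ has a density, the Gram matrix of the monomials of degree at most $l$ is nonsingular. The moments $\int x^\beta\mu q$, $|\beta|\le l$, can therefore be prescribed freely by a polynomial $\mu$ of degree at most $l$. Let $e_1$ be the first coordinate vector.

(i) Let $\varphi_0$ be a smooth, compactly supported probability density, and put $\varphi=\varphi_0(\cdot+e_1)-2\varphi_0+\varphi_0(\cdot-e_1)$. Then $\varphi$ annihilates the affine functions. As $\varphi_0$ concentrates at the origin,
$$I:=\iint\|x-t\|^\alpha\varphi(x)\varphi(t)\,dx\,dt\to2^{\alpha+1}-8>0 .$$
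Fix $\varphi_0$ with $I>0$. Let $x_0$ be the centre of the given ball. For small $\epsilon$, define $\mu$ by $\mu(x)q(x)=\epsilon^{-d}\varphi((x-x_0)/\epsilon)$ on the ball, and $\mu=0$ elsewhere. Then
$$\mathcal E_\alpha=-\epsilon^\alpha\{I\,\tilde x_0^T\Psi^{-1}\tilde x_0+O(\epsilon)\},$$
which is negative for small $\epsilon$. Fix such an $\epsilon$. Letting $n\to\infty$ in (3.1) gives $\mathfrak R_\infty(h)=\kappa h^{-\alpha}\{\mathcal E_\alpha+O(h^{-\tau})\}<0$ for large $h$.

(ii) Let $k=2j\ge2$ and $P(x)=x_1\|x\|^{2j}$. Choose $\mu$ of degree at most $k+1$ with $\int x^\beta\mu q=(\partial^\beta P)(0)$ for $|\beta|\le k+1$. Then $\nu$ has order $k$.

The Laplacian of $x_1\|x\|^{2i}$ is $2i(2i+d)\,x_1\|x\|^{2i-2}$. The squared Fischer norm of $P$ is therefore
$$\Pi:=\sum_{|\beta|=k+1}\frac{(\partial^\beta P)^2}{\beta!}=P(\partial)P=4^jj!\,(d/2+1)_j .$$
Writing $e_i$ for the coordinate vectors, we have
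$$\sum_{|\beta|=k}\frac{\|\nu_\beta\|^2}{\beta!}=\sum_{i=1}^d\sum_{|\beta|=k}\frac{(\partial^{\beta+e_i}P)^2}{\beta!}=(k+1)\Pi,\qquad \|\bar\nu\|\ge\Big|\int P\mu q\Big|=\Pi .$$
If $\varkappa$ is the condition number of $\Psi$, it follows that
$$\frac{T_k}{S_k}\ge\frac{(d/2+1)_j}{2\varkappa\,(2j+1)\,j!}.$$
The right side grows like $j^{d/2-1}$, so it exceeds $1$ for some $j$ when $d\ge3$. For $\Psi=I$ and $j=1$ it equals $(d+2)/12$, which exceeds $1$ when $d\ge11$. Theorem 3 completes this part.

(iii) For $l=4,6$, choose $g_l$ of degree at most six with $\int x^\beta g_lq=1(\beta=le_1)$ for $|\beta|\le6$. The measures $\sigma_{l-1}(dx)=-\tilde xg_lq\,dx$ have orders $3$ and $5$. With $\varepsilon=h^{-2}$, take $\mu_h=\varepsilon g_4+5g_6$, so that $\nu=\varepsilon\sigma_3+5\sigma_5$.

For least squares, the matrix $A$ in (6.5) is analytic and does not depend on $\mu$. Convexity of the loss gives $\mathfrak R_\infty(h)\le-\int\delta^Td\nu=\mathcal B(\nu,\nu)$, where
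$$\mathcal B(\sigma,\sigma')=\int\sigma(dt)^T(A^{-1}\Phi_{\sigma'})(\varepsilon t,\varepsilon)$$
is bilinear.

A monomial $v^\beta\varepsilon^j$ of $A^{-1}\Phi_{\sigma_{l'}}$ contributes to $\mathcal B(\sigma_l,\sigma_{l'})$ at order $\varepsilon^{|\beta|+j}$. It contributes only if $|\beta|\ge l$ and $|\beta|+2j\ge l'$. If its weight equals $l'$, its coefficient is $\Psi^{-1}$ times (6.6), with $\sigma_{l'}$ in place of $\nu$.

Let $b>0$ be the diagonal entry of $\Psi^{-1}$ corresponding to $x_1$. Then

$$\mathcal B(\sigma_3,\sigma_3)=\frac{b\varepsilon^3}{3!}+O(\varepsilon^4),\qquad \mathcal B(\sigma_5,\sigma_5)=\frac{b\varepsilon^5}{5!}+O(\varepsilon^6),$$

$$\mathcal B(\sigma_3,\sigma_5)=-\frac{b\varepsilon^4}{2\cdot3!}+O(\varepsilon^5),\qquad \mathcal B(\sigma_5,\sigma_3)=O(\varepsilon^5).$$

The negative term comes from $\beta=3e_1$, $j=1$. Consequently, for large $h$,

$$\mathfrak R_\infty(h)\le b\varepsilon^5\Big(\frac16-\frac5{12}+\frac{25}{120}\Big)+O(\varepsilon^6)=-\frac{b\varepsilon^5}{24}+O(\varepsilon^6)<0. \qquad\square$$

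### 6.6. Proof of Lemmas

**Proof of Lemma 1.** Let $f_j$, $j\ge0$, be the part of $f$ with frequencies $\|\omega\|\le2^j$. Put $f_{-1}=0$ and $D_j=f_j-f_{j-1}$. By (6.1), $f_j\to f$ uniformly and $\|\partial^\beta f_j\|_\infty\le c_s2^{j|\beta|}\|f\|_s$. Hence $\phi\circ f-\phi(0)=\sum_jv_j$, where
$$v_j=D_j^T\int_0^1\nabla\phi(f_{j-1}+\vartheta D_j)\,d\vartheta .$$
The chain and product rules give $\|v_j\|_l\le Cb\,2^{jl}\|D_j\|_0$ for $l=0$ and $l=d+1$.

Let $v_{j,i}$ be the part of $v_j$ in the $i$th dyadic frequency shell. Using $l=0$ for $i\le j$ and $l=d+1$ for $i>j$, we get
$$2^{is}\|v_{j,i}\|_0\le Cb\,2^{-c|i-j|}\,2^{js}\|D_j\|_0,\qquad c=\min(s,d+1-s)>0 .$$
Young's inequality for sequences gives
$$\Big\|\sum_jv_j\Big\|_s^2\le Cb^2\sum_j2^{2js}\|D_j\|_0^2\le Cb^2\|f\|_s^2 .$$
For the product bound, apply this to $\phi(y_1,y_2)=y_1y_2$ and the normalised pair $(f,g)$, and rescale. □

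**Proof of Lemma 2.** Let $g$ be any of $w$, $h^\tau(w_h-w)$ and $\chi\|\cdot\|^a$. By (B0), $g$ is supported in a fixed ball and $|\partial^\beta g(x)|\le C\|x\|^{a-|\beta|}$ for $|\beta|\le d+2$.

For $\|\omega\|\ge1$, split $g$ by a smooth cut-off at scale $1/\|\omega\|$. The inner part has $L^1$ norm $O(\|\omega\|^{-d-a})$. Since $a<2$, the derivatives of order $d+2$ of the outer part have $L^1$ norm $O(\|\omega\|^{2-a})$. Integrating by parts $d+2$ times in the outer part, we find
$$|\mathcal Fg(\omega)|\le C(1+\|\omega\|^2)^{-s},$$
and this bound is trivial for $\|\omega\|<1$. Hence $\|g*\sigma\|_s\le C\|\sigma\|_*$. This proves the convolution bounds and, by (6.1), the upper bound on $\mathcal E_a$.

For the lower bound, scaling and rotation invariance give
$$\|x\|^a=c_{d,a}\int(1-\cos\omega^Tx)\,\|\omega\|^{-d-a}d\omega$$
with $c_{d,a}>0$, as in [16]. By Fubini's theorem, $\nu(\mathbb D)=0$ and $\Psi\preceq CI$,
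$$\mathcal E_a=c_{d,a}\int\|\Psi^{-1/2}\mathcal F\nu(\omega)\|^2\,\|\omega\|^{-d-a}d\omega\ge c\|\nu\|_*^2. \qquad\square$$

**Proof of Lemma 3.** Let
$$L_{n,t}(\theta)=\int K((x-t)/h)\{\rho(z,\theta)-\rho(z,\theta_*)\}\,dF_n .$$
The global criterion is the case $\lambda=0$. For $x,t\in\mathbb D$ we have $|K((x-t)/h)-1|\le C\lambda$. Let $\Theta_0$ be a finite $\epsilon$-net of $\Theta$. On $\{W\le1\}$, (B2) gives

$$\|\nabla^2L_{n,t}(\theta)-\Psi\|\le C(\lambda+W+\|\theta-\theta_*\|)\quad(\theta\in\mathbb B),\qquad \sup_\Theta|L_{n,t}-L|\le C(\lambda+W+\epsilon),$$

with $C$ independent of the net. Choose first $\gamma_1$, then $\epsilon$, $\epsilon_0$ and $h_0$, so that the first bound is at most $\gamma/2$ for $\|\theta-\theta_*\|\le\gamma_1$ and the second is at most $\gamma\gamma_1^2/16$.

Any minimiser $\theta$ has $L_{n,t}(\theta)\le0$, and so $L(\theta)\le\gamma\gamma_1^2/16$. By (B1), $\|\theta-\theta_*\|<\gamma_1/2$. Strict convexity on the ball gives the uniqueness claims. The population case is the same, with $W=0$.

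For fixed $h$ and $t$, the Lipschitz condition and the strong law give uniform convergence of the criteria on $\Theta$. Hence $\hat\theta\to\theta_*$ and $\hat\theta(t)\to\theta_h(t)$ almost surely. Dominated convergence gives (4.1). □

**Proof of Lemma 4.** For $\delta$ in a small ball of $H^s$, define

$$(\mathcal T\delta)(t)=\delta(t)-\widehat\Psi^{-1}\frac1n\sum_{i=1}^n\{1-\lambda w_h(t-X_i)\}\,\psi(Z_i,\hat\theta+\delta(t)),\qquad t\in\mathbb R^d .$$

Since $\sum_i\psi(Z_i,\hat\theta)=0$, we have $\mathcal T0=\lambda\widehat\Psi^{-1}w_h*\hat\nu$. By Lemmas 2 and 3,
$$b:=\|\mathcal T0\|_s\le C\lambda\|\hat\nu\|_*\le C\lambda .$$

Let $\|\delta\|_s,\|\delta'\|_s\le2b$, and take $h_0$ so large that $2b\le1$ and $2c_sb\le\gamma_1/2$. Put
$$H_i=\int_0^1\dot\psi(Z_i,\hat\theta+\delta'+\vartheta(\delta-\delta'))\,d\vartheta .$$
Then

$$\mathcal T\delta-\mathcal T\delta'=\widehat\Psi^{-1}\frac1n\sum_{i=1}^n\big\{\dot\psi(Z_i,\hat\theta)-H_i+\lambda w_h(\cdot-X_i)H_i\big\}(\delta-\delta').$$

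Apply Lemma 1 to the entries of $\dot\psi(Z_i,\hat\theta+\cdot)$. This gives $\|H_i-\dot\psi(Z_i,\hat\theta)\|_s\le CM(Z_i)\,b$. The product bound and Lemma 2 then give $\|w_h(\cdot-X_i)H_i\|_s\le CM(Z_i)$. Since $\int M\,dF_n\le C$, one more use of the product bound yields

$$\|\mathcal T\delta-\mathcal T\delta'\|_s\le C\lambda\|\delta-\delta'\|_s .$$

For large $h_0$ we have $C\lambda\le1/2$, so $\mathcal T$ is a contraction of the closed ball of radius $2b$ into itself. Its fixed point satisfies $\|\delta\|_s\le2b$ and $\|\delta-\mathcal T0\|_s\le C\lambda b$. Replacing $w_h$ by $w$ in $\mathcal T0$ costs at most $C\lambda h^{-\tau}\|\hat\nu\|_*$, by Lemma 2. This gives both stated bounds.

Finally, for $t\in\mathbb D$ we have $1-\lambda w_h(t-X_i)=K((X_i-t)/h)$. Thus $\hat\theta+\delta(t)$ is a stationary point of the local criterion within $\gamma_1$ of $\theta_*$. By Lemma 3 it equals $\hat\theta(t)$. □
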